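\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\R}{\mathbb R}

\begin{document}

\title{\bf Local Error Bounds for Affine Variational Inequalities Characterize Generalized Polyhedral Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} Y.~Lim, H.~N.~Tuan, and N.~D.~Yen [\textit{Local error bounds for affine variational inequalities on Hilbert spaces}, arXiv:2304.08884] proved a local error bound for problems with a polyhedral constraint set and an operator of closed range. We extend their theorem and prove its converse. For a solvable problem over a generalized polyhedral convex set in a Banach space, the bound holds if and only if the compression of the operator to the direction space of the set has a closed range. The principal result is that a closed convex subset of a Hilbert space admits the bound for all such operators and all constant terms if and only if it is generalized polyhedral. A corresponding equivalence holds at each single point of the set. The converses rest on an infinite-dimensional version of the Mirkil--Klee criterion for polyhedral cones.
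\end{quote}

\section{Introduction}\label{S1}

An \textit{error bound} estimates the distance to the solution set of a problem by a computable residual. Such estimates justify stopping rules and yield linear rates of convergence. For an \textit{affine variational inequality} (AVI) over a polyhedral convex set in $\R^n$, Luo and Tseng~\cite{LT} showed that the natural residual gives an error bound wherever it is small. They also noted that this follows from Robinson's theorem on polyhedral multifunctions~\cite{Rob}.

\medskip
Yen and Yang~\cite{YY} studied AVIs on normed spaces and asked for error bounds in that setting. Lim, Tuan, and Yen~\cite[Theorems~2.1 and~2.2]{LTY} gave an answer under three assumptions: the space is Hilbert, the constraint set is polyhedral, and the operator has a closed range. Infinite-dimensional forms of Robinson's theorem have also been studied by Zheng and Ng~\cite{ZN} and by Zheng, Sun, and Tang~\cite{ZST}. By~\cite{ZST}, a piecewise linear mapping between Banach spaces is boundedly metrically subregular at every point if and only if it is metrically subregular at one point, and if and only if it satisfies a certain closed range condition.

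\medskip
All these results take polyhedrality as a hypothesis. The results known to us that derive it from error bounds are finite-dimensional. By the work of Mirkil~\cite{Mir} and Klee~\cite{Klee}, a closed convex cone in $\R^n$ is polyhedral when all its cones of feasible directions are closed. Wang, Louren\c co, and Pong~\cite[Section~6.1]{WLP} use this criterion to deduce polyhedrality of a cone from Lipschitzian error bounds. The criterion is false in $\ell_2$ (see Section~\ref{S3}). Moreover, $\ell_2$ contains a nonpolyhedral set over which every AVI with a finite-rank operator has a local error bound (Example~\ref{E1}). An infinite-dimensional characterization of polyhedra of a different nature is due to Banakh and Hetman~\cite{BH}.

\medskip
Our aim is to find all the closed convex sets in a Hilbert space for which a theorem like that of~\cite{LTY} is true. There are three steps. First, for a generalized polyhedral convex set in a Banach space, we determine the operators for which the error bound holds (Theorem~\ref{T1}). Second, we show that in a Hilbert space error bounds at a single point force the set to be generalized polyhedral near that point (Theorem~\ref{T2}). Third, we show that error bounds of the Luo--Tseng type force the whole set to be generalized polyhedral (Theorem~\ref{T3}). No separability, compactness, or interiority is assumed.

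\medskip
Theorem~\ref{T1} contains both main theorems of~\cite{LTY}. In a Hilbert space, where the natural residual is piecewise linear, it overlaps with~\cite{ZST}, and the principle that a closed range condition is necessary already appears there. Compared with the equivalence quoted above, Theorem~\ref{T1} treats the set-valued problem that arises in a Banach space, its estimate is not confined to bounded sets, and its constant is independent of the constant term. The main contribution of this paper is Theorems~\ref{T2} and~\ref{T3}.

\medskip
Section~\ref{S2} fixes the terminology and states the results. Two criteria for polyhedrality are established in Section~\ref{S3} and applied in Section~\ref{S4}, which contains the proofs of the main results. Section~\ref{S5} gives two examples on the sharpness of the converses.

\section{Preliminaries and the Main Results}\label{S2}

Let $X$ be a real Banach space with dual $X^*$ and closed unit ball $\bar B_X$. Open balls are written $B(x,\delta)$. The distance from $x$ to a set $A$ is $d(x,A)$, with $d(x,\emptyset)=+\infty$. A Hilbert space is identified with its dual, and $P_A$ is the metric projection onto a nonempty closed convex subset $A$ of it. A multifunction $F:Y\rightrightarrows X$ is \textit{locally upper Lipschitzian} at $\bar y$ with modulus $c$ if $F(y)\subset F(\bar y)+c\|y-\bar y\|\bar B_X$ for all $y$ near $\bar y$.

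\medskip
Throughout, $C\subset X$ is a nonempty closed convex set, and
$$V=\overline{\rm span}\,(C-C)$$
is its \textit{direction space}. As in~\cite{BS}, a set is \textit{polyhedral} if it is the intersection of finitely many closed half-spaces, and \textit{generalized polyhedral} if it is the intersection of a polyhedral set with a closed affine subspace. Thus $C$ is generalized polyhedral exactly when
\begin{equation}\label{gp}
C=\{x\in x_0+V\,:\,\langle x_i^*,x\rangle\le\alpha_i,\ i=1,\dots,m\}
\end{equation}
for some $x_0\in X$, $x_i^*\in X^*$, and $\alpha_i\in\R$. Such a set has interior points relative to $x_0+V$. Indeed, if $x_i^*$ does not vanish on $V$, then the $i$-th inequality is strict at some point of $C$, and one can average these points. We call $C$ \textit{generalized polyhedral near} $\bar x\in C$ if it agrees with a generalized polyhedral set in a neighborhood of $\bar x$.

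\medskip
Given a bounded linear operator $M:X\to X^*$ and $q\in X^*$, the AVI asks for $x\in C$ such that
\begin{equation}\label{avi}
\langle Mx+q,z-x\rangle\ge0\quad\forall z\in C.
\end{equation}
Equivalently, $-(Mx+q)$ belongs to the normal cone $N_C(x)$. We write $S(q)$ for the solution set. The \textit{compression} of $M$ to $V$ is the operator
$$M_V:V\to V^*,\qquad M_Vv=(Mv)|_V.$$
In a Hilbert space, $M_V=P_VM|_V$. As a residual we use
$$\rho(x)=\inf\big\{\|x-z\|+\|Mx+q+w\|\,:\,z\in C,\ w\in N_C(z)\big\}.$$
This function is Lipschitzian with constant $1+\|M\|$ and vanishes exactly on $S(q)$. In a Hilbert space it is equivalent to the norm of the \textit{natural residual} $R(x)=x-P_C(x-Mx-q)$:
\begin{equation}\label{equiv}
\|R(x)\|\le\rho(x)\le2\|R(x)\|.
\end{equation}
For the upper estimate, take $z=x-R(x)$ and $w=R(x)-Mx-q$. For the lower one, note that $w\in N_C(z)$ implies
$$R(x)=\big[(I-P_C)(x+w)-(I-P_C)(z+w)\big]+\big[P_C(x+w)-P_C(x-Mx-q)\big],$$
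and that $P_C$ and $I-P_C$ are nonexpansive.

\begin{Definition}{\rm Consider the inequality
\begin{equation}\label{eb}
d(x,S(q))\le c\,\rho(x).
\end{equation}
Problem~\eqref{avi} has a \textit{local error bound} (with constant $c$) if there are $c,\varepsilon>0$ such that~\eqref{eb} holds for all $x\in X$ with $\rho(x)\le\varepsilon$. It has an \textit{error bound at} $\bar x\in S(q)$ if, for some $c>0$, \eqref{eb} holds for all $x$ near $\bar x$.}
\end{Definition}

By~\eqref{equiv}, in a Hilbert space the first property is the conclusion of~\cite[Theorem~2.2]{LTY}. As in that theorem, solvability is not assumed: if $S(q)=\emptyset$, the property says that $\inf\rho>0$. Since $\rho$ is continuous, a local error bound implies an error bound at every solution.

\medskip
We can now state the main results. The first one concerns the operator.

\begin{Theorem}\label{T1}
Let $X$ be a Banach space and let $C$ be the generalized polyhedral set~\eqref{gp}.

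{\rm (i)} If $M_V$ has a closed range, then there is $c>0$, depending only on $M$, $V$, and $x_1^*,\dots,x_m^*$, such that for every $q\in X^*$ the multifunction $S$ is locally upper Lipschitzian at $q$ with modulus $c$ and~\eqref{avi} has a local error bound with constant $c$. If $X$ is a Hilbert space, then also $R^{-1}$ is locally upper Lipschitzian with modulus $c$ at every point.

{\rm (ii)} If the range of $M_V$ is not closed, then for every $q\in X^*$, $\bar x\in S(q)$, and $\delta>0$ there are $x_k\in C\cap B(\bar x,\delta)$ with
$$\rho(x_k)\to0\qquad\mbox{and}\qquad\inf_k d(x_k,S(q))>0.$$
\end{Theorem}

Assertion~(ii) also rules out H\"olderian error bounds of every exponent.

\medskip
The next two theorems concern the constraint set. When $X$ is a Hilbert space, let $\mathcal P$ be the family of orthogonal projectors $P_Y$, where $Y$ is a closed linear subspace of $V$ with $\dim Y\le1$ or $\dim(V/Y)\le2$.

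\begin{Theorem}\label{T2}
Let $C$ be a closed convex subset of a Hilbert space and let $\bar x\in C$. The following are equivalent:

{\rm (a)} $C$ is generalized polyhedral near $\bar x$;

{\rm (b)} problem~\eqref{avi} has an error bound at $\bar x$ whenever $M_V$ has a closed range and $\bar x\in S(q)$;

{\rm (c)} problem~\eqref{avi} has an error bound at $\bar x$ whenever $M\in\mathcal P$ and $q=-M\bar x$.
\end{Theorem}

\begin{Theorem}\label{T3}
Let $C$ be a nonempty closed convex subset of a Hilbert space. The following are equivalent:

{\rm (a)} $C$ is generalized polyhedral;

{\rm (b)} problem~\eqref{avi} has a local error bound for every $q$ and every $M$ such that $M_V$ has a closed range;

{\rm (c)} problem~\eqref{avi} has a local error bound for every $q$ and every $M\in\mathcal P$.
\end{Theorem}

The two theorems describe different classes of sets. For instance, the cube $\{x\in\ell_2:|x_i|\le1\ \forall i\}$ is polyhedral near each of its points but is not generalized polyhedral. If the closed range condition is imposed on $M$ itself, as in~\cite{LTY}, the classification is as follows.

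\begin{Corollary}\label{C1}
Let $C$ be a nonempty closed convex subset of a Hilbert space. Problem~\eqref{avi} has a local error bound for every $q$ and every $M$ with a closed range if and only if $C$ is polyhedral or is a finite-dimensional generalized polyhedral set.
\end{Corollary}

Three lemmas will be used in the proofs.

\begin{Lemma}\label{LRob}{\rm (See~\cite[Proposition~1]{Rob})}
If the graph of $\Phi:\R^n\rightrightarrows\R^p$ is a finite union of polyhedral convex sets, then there is $\ell>0$ such that $\Phi$ is locally upper Lipschitzian with modulus $\ell$ at every point of $\R^n$.
\end{Lemma}

\begin{Lemma}\label{LUL}
If $S$ is locally upper Lipschitzian at $q$ with modulus $c_0$, then~\eqref{avi} has a local error bound with constant $1+c_0\mu$, where $\mu=\max\{1,\|M\|\}$.
\end{Lemma}

\noindent{\bf Proof.} Let $z\in C$, $w\in N_C(z)$, and $r=\|x-z\|+\|Mx+q+w\|$. Then $z\in S(q')$ for $q'=-Mz-w$, and $\|q'-q\|\le\mu r$. If $r$ is below a threshold independent of $x$, it follows that $d(x,S(q))\le r+c_0\mu r$. Take the infimum over $(z,w)$. $\hfill\square$

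\begin{Lemma}\label{Labs}
Let $D$ be a closed convex subset of a Banach space with $0\in D$. If $T\subset\R_+D$ is a closed linear subspace or a finitely generated convex cone, then $D$ contains all points of $T$ of sufficiently small norm.
\end{Lemma}

\noindent{\bf Proof.} In the first case, $D\cap(-D)\cap T$ is closed, convex, symmetric, and absorbing in $T$. By Baire's theorem it is a neighborhood of $0$ in $T$. In the second case, intersect $T$ with a cube centered at $0$ in ${\rm span}\,T$. The result is a polytope, and a small positive multiple of it has all its vertices in $D$. $\hfill\square$

\section{Two Criteria for Polyhedrality in Hilbert Spaces}\label{S3}

In this section $X$ is a Hilbert space. For a closed convex cone $K\subset X$, let $K^\circ=\{y:\langle y,x\rangle\le0\ \forall x\in K\}$. The cone of feasible directions of $K$ at $x\in K$ is $\R_+(K-x)=K+\R x$. We call $K$ \textit{radially closed} if $K+\R x$ is closed for every $x\in K$. This property passes to the intersection of $K$ with any closed linear subspace.

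\medskip
In finite dimensions, radially closed cones are polyhedral~\cite{Klee,Mir}. In contrast, the cone
$$\{(t,x)\in\R\times\ell_2\,:\,|x_i|\le t\ \ \forall i\}$$
is radially closed, being polyhedral near each of its nonzero points. It is not generalized polyhedral, since it is infinite-dimensional and contains no line. The criterion becomes true if it is imposed on the polar cone as well.

\begin{Theorem}\label{Tcone}
Let $K\subset X$ be a closed convex cone such that both $K$ and $K^\circ$ are radially closed. Then $K=L+Q$, where $L=K\cap(-K)$ and $Q\subset L^\perp$ is a finitely generated convex cone. In particular, $K$ is generalized polyhedral.
\end{Theorem}

\noindent{\bf Proof.} For $x\in K$, put
$$E(x)=\{h\,:\,x\pm th\in K\mbox{ for some }t>0\}=(K+\R x)\cap\big(-(K+\R x)\big).$$
This is a closed linear subspace containing $x$ and $L=E(0)$. For $x,z\in K$ we have
\begin{equation}\label{mono}
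x\in E(x+z),\qquad\quad z\in E(x)\ \Longrightarrow\ E(z)\subset E(x).
\end{equation}
The implication holds because $z\in E(x)$ gives $x\in tz+K$ for some $t>0$. We study the family $\mathcal E=\{E(x):x\in K\}$, ordered by inclusion.

\smallskip
{\sc Claim 1}\ \textit{For every sequence $(x_k)$ in $K$ there is $n$ such that $x_k\in E(x_1+\dots+x_n)$ for all $k$.}

\smallskip
Choose $t_k>0$ with $\sum t_k\|x_k\|<\infty$. Let $s=\sum t_kx_k\in K$, and let $s_n$ be the partial sums. Since $s-t_kx_k\in K$, every $x_k$ lies in $E(s)$. By Lemma~\ref{Labs} with $D=K-s$, the point $s$ is interior to $K\cap E(s)$ relative to $E(s)$. The points $s_n\in E(s)$ converge to $s$, so some $s_n$ is also such an interior point. Hence $E(s)\subset E(s_n)$. By~\eqref{mono}, $E(s_n)\subset E(x_1+\dots+x_n)$, which proves the claim.

Only the radial closedness of $K$ was used here, so Claim~1 also holds with $K^\circ$ in place of $K$.

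\smallskip
{\sc Claim 2}\ \textit{Every nonempty subfamily of $\mathcal E$ has a maximal member and a minimal member.}

\smallskip
It suffices to exclude strictly monotone infinite sequences. Suppose that $E(x_1)\subset E(x_2)\subset\cdots$, and take $n$ from Claim~1. As $x_1+\dots+x_n\in E(x_n)$, two applications of~\eqref{mono} give $E(x_k)\subset E(x_n)$ for all $k$. So the sequence is eventually constant.

Next, suppose that $E(x_1)\supsetneq E(x_2)\supsetneq\cdots$. The polar of $K+\R x$ is $K^\circ\cap x^\perp$. Since $K+\R x$ is closed, the bipolar theorem gives
\begin{equation}\label{dual}
E(x)=(K^\circ\cap x^\perp)^\perp.
\end{equation}
By~\eqref{mono}, $x_k\notin E(x_{k+1})$. So there is $y_k\in K^\circ\cap x_{k+1}^\perp$ with $\langle y_k,x_k\rangle\ne0$. For $j>k$ we have $x_j\in E(x_{k+1})$, and~\eqref{dual} gives $\langle y_k,x_j\rangle=0$. Claim~1 for $K^\circ$ provides $n$ and $t>0$ with
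$$y_1+\dots+y_n\pm ty_{n+1}\in K^\circ.$$
Taking inner products with $x_{n+1}\in K$, we get $\pm\langle y_{n+1},x_{n+1}\rangle\le0$. This contradicts the choice of $y_{n+1}$.

\smallskip
{\sc Claim 3}\ \textit{The cone $Q=K\cap L^\perp$ is finite-dimensional.}

\smallskip
Let $E(x)$ be maximal among the members of $\mathcal E$ in which $L$ has finite codimension. It is enough to show that $K\subset E(x)$. Suppose that $z_0\in K\setminus E(x)$. Then $E(x+z_0)\supsetneq E(x)$. So we can choose $E(y)$ minimal among the members of $\mathcal E$ that properly contain $E(x)$. By~\eqref{mono}, $y\notin E(x)$. By the maximality of $E(x)$, the quotient $E(y)/E(x)$ is infinite-dimensional. Hence there is $h\in E(y)$ such that $y$ and $h$ are linearly independent modulo $E(x)$.

Put $T=K+\R x$. As $h\notin T\cap(-T)$, we may assume, after a change of sign, that $h\notin T$. Since $T$ is a closed cone containing $y$, there is a largest $t\ge0$ with $y+th\in T$. Write $y+th=u-sx$ with $u\in K$ and $s\in\R$, and set
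$$z=u+x=y+th+(s+1)x\in K.$$
Then $x\in E(z)$ and $z\in E(y)$, so $E(x)\subset E(z)\subset E(y)$. The first inclusion is strict because $z\notin E(x)$. The second is strict because $h\notin E(z)$: if $z+\tau h\in K$ with $\tau>0$, then $y+(t+\tau)h\in T$, contrary to the choice of $t$. This contradicts the minimality of $E(y)$ and proves the claim.

\smallskip
Clearly $K=L+Q$, and $Q$ is radially closed. It remains to apply the classical fact that a radially closed cone $Q\subset\R^n$ is finitely generated. For completeness we recall a proof, by induction on $n$.

If $Q$ contains a line $\Lambda$ through $0$, then $Q=\Lambda+(Q\cap\Lambda^\perp)$ and the induction hypothesis applies. Suppose that $Q$ contains no line, and let $x\in Q\setminus\{0\}$. The cone $Q+\R x$ contains a line. It is radially closed, because $Q+\R x+\R z=Q+\R(x+z)$ for $z\in Q$. By the first case it is finitely generated, and by Lemma~\ref{Labs} it agrees with $Q$ near $x$. Therefore every $z\in Q$ close to $x$ satisfies $z\pm tx\in Q$ for small $t>0$. Such a $z$ lies on an extreme ray only if it is a multiple of $x$. Thus the unit vectors on extreme rays have no accumulation point. They are finite in number, and they generate $Q$. $\hfill\square$

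\medskip
The second criterion passes from local to global polyhedrality. Its condition $(\gamma)$ is the weak sharp minimum property of Burke and Ferris~\cite{BF}. Implication~\eqref{ident} below is the standard argument behind finite termination results for weak sharp minima.

\begin{Theorem}\label{Tset}
Let $C\subset X$ be a closed convex set with nonempty interior, and let $\mathcal N=\bigcup_{x\in C}N_C(x)$. For $v\in\mathcal N$, let $\sigma(v)$ be the maximum of $\langle v,\cdot\rangle$ on $C$, and let $F(v)$ be the set of maximizers. Suppose that

$(\alpha)$ near each of its points, $C$ agrees with a polyhedral set;

$(\beta)$ $\mathcal N$ is closed;

$(\gamma)$ for each unit vector $v\in\mathcal N$ there is $\gamma_v>0$ such that
$$\sigma(v)-\langle v,x\rangle\ge\gamma_v\,d(x,F(v))\quad\forall x\in C.$$
Then $C$ is polyhedral.
\end{Theorem}

\noindent{\bf Proof.} We may assume that $0\in{\rm int}\,C$. For a unit vector $v\in\mathcal N$ and $x\in C$,
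\begin{equation}\label{ident}
w\in N_C(x),\quad\|w-v\|<\gamma_v\quad\Longrightarrow\quad x\in F(v).
\end{equation}
Indeed, $p=P_{F(v)}(x)$ satisfies $\gamma_v\|p-x\|\le\langle v,p-x\rangle\le\langle v-w,p-x\rangle$, which forces $p=x$.

Let $v\in X$ be such that $b=\sup_{x\in C}\langle v,x\rangle$ is finite, and put $p_t=P_C(tv)$ for $t>0$. Since $0\in C$, we have $\|p_t\|^2\le t\langle v,p_t\rangle\le tb$. Hence the vectors $v-p_t/t\in N_C(p_t)$ converge to $v$ as $t\to\infty$. By $(\beta)$, $v\in\mathcal N$. So $\mathcal N$ consists of all functionals bounded above on $C$, and is therefore a closed convex cone. Moreover, \eqref{ident} shows that every unit vector $v\in\mathcal N$ satisfies
\begin{equation}\label{reach}
v\in N_C\big(P_C(tv)\big)\quad\mbox{for all large }t.
\end{equation}

We show next that $\mathcal N$ is finite-dimensional. Otherwise, let $Y$ be the closed span of a linearly independent sequence in $\mathcal N$. By $(\alpha)$, each point of $C$ has an open neighborhood on which all normal cones to $C$ lie in a single finite-dimensional subspace. The set $P_C(Y)$ is separable, so it is covered by countably many of these neighborhoods. Let $D_1,D_2,\dots$ be the corresponding subspaces. By~\eqref{reach},
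$$\mathcal N\cap Y\subset\bigcup_jD_j.$$
By Baire's theorem, some $D_j$ contains a nonempty relatively open subset of $\mathcal N\cap Y$. As $\mathcal N\cap Y$ is convex, it lies entirely in $D_j$. This contradicts the choice of $Y$.

The unit vectors of $\mathcal N$ therefore form a compact set. Cover it by finitely many balls $B(v_i,\gamma_{v_i})$, $i=1,\dots,m$, with centers in that set. Since ${\rm int}\,C\ne\emptyset$, every boundary point of $C$ has a unit normal. By~\eqref{ident}, every boundary point thus lies in some $F(v_i)$. Now let $x\notin C$. For some $t\in(0,1)$, the point $tx$ is on the boundary, so $t\langle v_i,x\rangle=\sigma(v_i)>0$ for some $i$. Then $\langle v_i,x\rangle>\sigma(v_i)$. Consequently
$$C=\{x\,:\,\langle v_i,x\rangle\le\sigma(v_i),\ i=1,\dots,m\},$$
as required. $\hfill\square$

\section{Proofs of the Main Results}\label{S4}

As in~\cite{LTY}, the proof of the first theorem starts from the Lagrange multiplier system. We then separate its linear part from a finite-dimensional complementarity condition, to which Lemma~\ref{LRob} applies.

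\medskip
{\bf Proof of Theorem~\ref{T1}.} Define $A:V\to\R^m$ and $b\in\R^m$ by $(Av)_i=\langle x_i^*,v\rangle$ and $b_i=\alpha_i-\langle x_i^*,x_0\rangle$. For $x=x_0+v\in C$, the Farkas lemma gives
\begin{equation}\label{normal}
N_C(x)=\big\{w\in X^*:w|_V=A^*\lambda\mbox{ for some }\lambda\ge0\mbox{ with }\lambda^\top(Av-b)=0\big\}.
\end{equation}

(i) Equip $U=V\times\R^m$ with the sum norm. Put
$$T(v,\lambda)=M_Vv+A^*\lambda,\qquad\Gamma(v,\lambda)=(Av,\lambda),\qquad\beta=(b,0),$$
$$D=\{(s,\lambda)\in\R^m\times\R^m\,:\,s\le0,\ \lambda\ge0,\ \lambda^\top s=0\},$$
and $p(q)=-(Mx_0+q)|_V$. By~\eqref{normal}, $x_0+v\in S(q)$ if and only if some $u=(v,\lambda)\in U$ satisfies
\begin{equation}\label{kkt}
Tu=p(q),\qquad\Gamma u-\beta\in D.
\end{equation}
The range $Z$ of $T$ is closed in $V^*$, being the sum of a closed subspace and a finite-dimensional one. By the open mapping theorem, there is $\kappa>0$ such that each $p\in Z$ has a preimage of norm at most $\kappa\|p\|$. Let $G=\Gamma(\ker T)\subset\R^{2m}$, and let $J:G\to\ker T$ be a linear map with $\Gamma Jg=g$ for $g\in G$. The multifunction
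$$\Phi(\xi)=(\xi+G)\cap D\qquad(\xi\in\R^{2m})$$
satisfies the hypothesis of Lemma~\ref{LRob}. Let $\ell$ be the resulting modulus. The number
$$c_0=\kappa\big(1+(\ell+1)\|J\|\,\|\Gamma\|\big)$$
depends only on $M_V$ and $A$.

Fix $q$. If $p(q)\notin Z$, then $S(q')=\emptyset$ for all $q'$ near $q$, and the upper Lipschitzian property is trivial. Otherwise, fix $\bar u$ with $T\bar u=p(q)$ and put $\bar\xi=\Gamma\bar u-\beta$. Let $u$ solve~\eqref{kkt} with $q'$ in place of $q$. Choose $h\in U$ with $Th=p(q')-p(q)$ and $\|h\|\le\kappa\|q'-q\|$. Since $u-h-\bar u\in\ker T$,
$$\eta:=\Gamma u-\beta\in\Phi(\bar\xi+\Gamma h).$$
If $\|q'-q\|$ is below a threshold independent of $u$, there is $\bar\eta\in\Phi(\bar\xi)$ with $\|\eta-\bar\eta\|\le\ell\|\Gamma h\|$. The vector $g=\bar\eta-\eta+\Gamma h$ belongs to $G$. Then $\tilde u=u-h+Jg$ satisfies
$$T\tilde u=p(q),\qquad\Gamma\tilde u-\beta=\bar\eta\in D,\qquad\|\tilde u-u\|\le c_0\|q'-q\|.$$
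So $S$ is locally upper Lipschitzian at $q$ with modulus $c_0$, and Lemma~\ref{LUL} gives the local error bound.

In a Hilbert space, $R(x)=y$ means that $x-y\in C$ and $y-Mx-q\in N_C(x-y)$. Hence
$$R^{-1}(y)=y+S(q+My-y).$$
It follows that $R^{-1}$ is locally upper Lipschitzian at every point with modulus $1+c_0\|M-I\|$. The constant $c=1+c_0(1+\|M\|)$ serves for all three assertions.

\smallskip
(ii) Suppose that no such sequence exists for some $q$, $\bar x$, and $\delta$. By passing to subsequences, we see that $d(x_k,S(q))\to0$ whenever $x_k\in C\cap B(\bar x,\delta)$ and $\rho(x_k)\to0$. We will deduce that $M_V$ has a closed range.

Put $L=\ker A$ and $N=\ker M_V$. For $u\in L$ we have $\bar x+u\in C$. Let $g\in X^*$ be a norm-preserving extension of $M_Vu$. The functional $w=g-M(\bar x+u)-q$ agrees with $-(M\bar x+q)$ on $V$. By~\eqref{normal}, $w\in N_C(\bar x+u)$. Thus
\begin{equation}\label{small}
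\rho(\bar x+u)\le\|M_Vu\|\quad\forall u\in L.
\end{equation}
By~\eqref{normal} again, $S(q)-\bar x$ lies in the subspace $M_V^{-1}(A^*\R^m)$. This subspace has the form $N\oplus E$ with $\dim E<\infty$.

Let $(u_k)$ be a bounded sequence in $L$ with $M_Vu_k\to0$. Applying~\eqref{small} and our supposition to $x_k=\bar x+tu_k$, with $t>0$ small and fixed, we obtain $n_k\in N$ and $e_k\in E$ with $u_k-n_k-e_k\to0$. Then $M_Ve_k\to0$. As $M_V$ is injective on the finite-dimensional space $E$, we get $e_k\to0$. Hence $u_k-n_k\to0$ and $An_k\to0$. The operator $A|_N$ has finite rank, so $d(n_k,N\cap L)\to0$. Therefore $d(u_k,N\cap L)\to0$.

This shows that the operator induced by $M_V$ on the Banach space $L/(N\cap L)$ is bounded below. So $M_V(L)$ is closed. Since $L$ has finite codimension in $V$, the subspace $M_V(V)$ is closed too. $\hfill\square$

\medskip
The next proof uses the principle that linear regularity of a pair of convex sets makes the sum of their normal cones closed; see~\cite{BBL} and, for a finite-dimensional use similar to ours, \cite[Section~6.1]{WLP}.

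\medskip
{\bf Proof of Theorem~\ref{T2}.} (a)$\Rightarrow$(b). Let $C$ agree with a generalized polyhedral set $C'$ in $B(\bar x,r)$. The two sets have the same direction space. Inside that ball they have the same normal cones, and the two AVIs have the same solutions. For both problems, $d(x,S(q))$ and $\rho(x)$ are at most $(1+\|M\|)\|x-\bar x\|$. So, for $x$ close to $\bar x$, only points of $B(\bar x,r)$ matter in the infima defining them. Both quantities are therefore the same for $C$ and $C'$ near $\bar x$, and Theorem~\ref{T1}(i) applies.

\smallskip
(b)$\Rightarrow$(c). For $M\in\mathcal P$, the operator $M_V$ is an orthogonal projector in $V$, and $\bar x\in S(-M\bar x)$.

\smallskip
(c)$\Rightarrow$(a). After a translation, $\bar x=0$ and $C\subset V$. Put $K=\R_+C$, and let $\overline K$ be its closure. Let $W$ be a closed subspace of $V$ which has dimension at most $2$ or codimension $1$ in $V$. Take $M=P_{V\cap W^\perp}\in\mathcal P$ and $q=0$. Testing~\eqref{avi} with $z=0$ shows that every solution satisfies $Mx=0$. Hence $S(0)=C\cap W$. Also $\rho(x)\le\|Mx\|=d(x,W)$ for $x\in C$. So~(c) gives $c_W>0$ such that $d(x,K\cap W)\le c_Wd(x,W)$ for all $x\in C$ near $0$. By homogeneity and continuity,
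\begin{equation}\label{reg}
d(h,K\cap W)\le c_W\,d(h,W)\quad\forall h\in\overline K.
\end{equation}
We apply~\eqref{reg} to three kinds of subspaces.

First, let $h\in\overline K$ and $W=\R h$. The cone $K\cap W$ is closed, being $\{0\}$, a closed ray, or a line. By~\eqref{reg}, it contains $h$. Thus $K$ is closed.

Second, let $x\in K$ and $h=\lim(z_j+t_jx)$ with $z_j\in K$ and $t_j\in\R$. Take $W={\rm span}\{x,h\}$. Then $d(z_j,W)\to0$, so $d(z_j,K\cap W)\to0$. Hence $h$ lies in the closure of $(K\cap W)+\R x$. A closed convex cone of dimension at most $2$ is finitely generated, so this sum is closed. Thus $h\in K+\R x$, and $K$ is radially closed.

Third, let $K^\circ$ be the polar of $K$ in the Hilbert space $V$, let $y\in K^\circ$ be a unit vector, and take $W=V\cap y^\perp$. Any $v$ in the closure of $K^\circ+\R y$ is nonpositive on $K\cap W$. For $h\in K$, \eqref{reg} then gives
$$\langle v,h\rangle\le\|v\|\,d(h,K\cap W)\le-c_W\|v\|\langle y,h\rangle.$$
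This means that $v+c_W\|v\|y\in K^\circ$. Thus $K^\circ$ is radially closed.

Theorem~\ref{Tcone}, applied in $V$, shows that $K=L+Q$ is generalized polyhedral, with $L$ a closed subspace and $Q\subset L^\perp$ finitely generated. By Lemma~\ref{Labs}, there is $\delta>0$ such that $C$ contains all points of $L\cup Q$ of norm at most $2\delta$. Let $h=l+u$, with $l\in L$ and $u\in Q$, have norm at most $\delta$. By orthogonality, $\|l\|,\|u\|\le\delta$, so $h=\frac12(2l)+\frac12(2u)\in C$. As $C\subset K$, the two sets agree near $0$. $\hfill\square$

\medskip
{\bf Proof of Theorem~\ref{T3}.} Theorem~\ref{T1}(i) gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Assume~(c). A translation only changes $q$, so we may suppose that $0\in C$. We verify the hypotheses of Theorem~\ref{Tset} for $C$ as a subset of the Hilbert space $V$, where its normal cones are $N_C(x)\cap V$.

By Theorem~\ref{T2}, near each of its points $C$ agrees with a generalized polyhedral set. That set has direction space $V$ and meets $V$, so by~\eqref{gp} it is polyhedral in $V$. Its interior in $V$ is nonempty, and hence dense in it. Therefore $(\alpha)$ holds and $C$ has nonempty interior in $V$.

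To prove $(\beta)$, let $v_k\in N_C(x_k)\cap V$ converge to $v$. Take $M=0\in\mathcal P$ and $q=-v$. Then $\rho(x_k)\le\|v_k-v\|\to0$. The local error bound forces $S(q)\ne\emptyset$, that is, $v\in\mathcal N$.

To prove $(\gamma)$, let $v\in\mathcal N$ be a unit vector. Take $M=P_{\R v}\in\mathcal P$ and $q=-\sigma(v)v$. Then
$$-(Mx+q)=\big(\sigma(v)-\langle v,x\rangle\big)v.$$
It follows that $S(q)=F(v)$ and that $\rho(x)\le\sigma(v)-\langle v,x\rangle$ on $C$. So there are $c,\varepsilon>0$ such that
\begin{equation}\label{sharp}
d(x,F(v))\le c\big(\sigma(v)-\langle v,x\rangle\big)
\end{equation}
for all $x\in C$ with $\sigma(v)-\langle v,x\rangle\le\varepsilon$. For an arbitrary $x\in C$, let $p=P_{F(v)}(x)$. Replacing $x$ by $p+t(x-p)\in C$, with $0<t\le1$, multiplies both sides of~\eqref{sharp} by $t$. Taking $t$ small, we see that~\eqref{sharp} holds on all of $C$.

By Theorem~\ref{Tset}, $C$ is polyhedral in $V$. Hence it is generalized polyhedral in $X$. $\hfill\square$

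\medskip
{\bf Proof of Corollary~\ref{C1}.} If $\dim V<\infty$, then $M_V$ always has a closed range. Let $C$ be polyhedral and let $M(X)$ be closed. Then $V$ has finite codimension, so $V+\ker M$ is closed. Since $M$ induces an isomorphism of $X/\ker M$ onto $M(X)$, the subspace $M(V)$ is closed. Hence so is $M_V(V)=(M(V)+V^\perp)\cap V$. In both cases Theorem~\ref{T1}(i) applies. In particular, it contains~\cite[Theorems~2.1 and~2.2]{LTY}.

Conversely, assume that the local error bound holds for all $q$ and all $M$ with a closed range. By Theorem~\ref{T3}, $C$ has the form~\eqref{gp}. If $V^\perp$ is finite-dimensional, then $C$ is polyhedral. It remains to exclude the case where $V$ and $V^\perp$ are both infinite-dimensional. In that case, take orthonormal sequences $(e_k)$ in $V$ and $(f_k)$ in $V^\perp$. Let $M$ be the orthogonal projector onto the closed span of the orthonormal vectors $k^{-1}e_k+(1-k^{-2})^{1/2}f_k$, $k\ge1$. Then $M$ has a closed range, whereas the operator
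$$M_Vv=\sum_kk^{-2}\langle v,e_k\rangle e_k$$
does not. For $\bar x\in C$ and $q=-M\bar x$, Theorem~\ref{T1}(ii) contradicts the local error bound. $\hfill\square$

\section{Two Examples}\label{S5}

The first example shows that $\mathcal P$ cannot be replaced in Theorems~\ref{T2} and~\ref{T3} by the family of all finite-rank operators.

\begin{Example}\label{E1}{\rm
Let $X=\ell_2$ and $C=\{x:\|x\|_1\le1\}$. Here $V=X$ and ${\rm int}\,C=\emptyset$, so $C$ is not generalized polyhedral near any of its points. \textit{Nevertheless, \eqref{avi} has a local error bound for every finite-rank $M$ and every $q$.}

Put $E=M(X)+\R q$. On the finite-dimensional space $M(X)=M(\ell_1)$, define the norm $\nu(y)=\inf\{\|x\|_1:Mx=y\}$. Let $e_i$ be the coordinate vectors. Choose $n$ so large that
$$\nu(Me_i)\le\tfrac12\quad\mbox{and}\quad|y_i|\le\tfrac12\|y\|_\infty\qquad\forall i>n,\ \forall y\in E.$$
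Let $C_n=C\cap{\rm span}\{e_1,\dots,e_n\}$, and let $S_n$ be the solution map of the AVI over the polytope $C_n$. Each $y\in E$ has the same maximum $\|y\|_\infty$ on $C_n$ as on $C$. Hence $S_n(q)\subset S(q)$.

Let $z\in S(q')$ with $\eta=\|q'-q\|$ small, and put $r=Mz+q\in E$. By Lemma~\ref{LUL}, it suffices to show that $d(z,S(q))=O(\eta)$, uniformly in $z$.

Suppose that $\|r\|_\infty>4\eta$. Then $w=-(Mz+q')$ satisfies $|w_i|<\|w\|_\infty$ for $i>n$. Since $\langle w,z\rangle=\|w\|_\infty$, we get $z\in C_n$. So $z\in S_n(q')$, and Theorem~\ref{T1}(i) for $C_n$ gives the estimate.

Now suppose that $\|r\|_\infty\le4\eta$. The set $M(C)$ is compact, since $C$ is weakly compact. So for small $\eta$ this case occurs only if $-q\in M(C)$. Then $\nu(q)\le1$ and $\nu(r)=O(\eta)$.

If $\nu(q)<1$, fix $a$ with $Ma=-q$ and $\|a\|_1=1-\theta<1$. Choose $h$ with $Mh=r$ and $\|h\|_1\le2\nu(r)$, and put $t=2\nu(r)/\theta$, which is at most $1$ for small $\eta$. The point $x=(1-t)(z-h)+ta$ lies in $C$ and satisfies $Mx+q=0$ and $\|x-z\|=O(\eta)$.

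If $\nu(q)=1$, write $z=z'+z''$, where $z'\in C_n$ consists of the first $n$ coordinates. Then
$$1\le\nu(Mz)+\nu(r)\le1-\tfrac12\|z''\|_1+\nu(r).$$
Thus $\|z''\|=O(\eta)$ and $\|Mz'+q\|=O(\eta)$. The local error bound for $C_n$ gives $d(z',S_n(q))=O(\eta)$, which completes the proof.}
\end{Example}

The second example shows that conditions (b) and (c) of Theorem~\ref{T3} cannot be restricted to solvable problems, even in the plane.

\begin{Example}\label{E2}{\rm
Let $f$ be the piecewise linear function that interpolates $|t|^{3/2}+|t|^{4/3}$ at the integers, and let $C\subset\R^2$ be its epigraph. This closed convex set has infinitely many vertices and is polyhedral near each of its points. \textit{Every solvable AVI over $C$ has a local error bound.}

Suppose that this fails for $M=(m_{ij})$ and $q=(q_1,q_2)$. By Lemma~\ref{LUL}, there are $q^k\to q$ and $z_k=(t_k,r_k)\in S(q^k)$ with
\begin{equation}\label{bad}
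d(z_k,S(q))>k\|q^k-q\|.
\end{equation}
In particular $S(q)\ne C$, so $(M,q)\ne(0,0)$. Since $\rho(z_k)\le\|q^k-q\|$, a cluster point of $(z_k)$ would be a solution at which there is no error bound, contrary to Theorem~\ref{T2}. So $\|z_k\|\to\infty$. As $f$ is superlinear, $z_k/\|z_k\|\to(0,1)$. Along a subsequence, the $z_k$ are all interior points or all boundary points of $C$.

In the first case, $Mz_k=-q^k$ is bounded. Hence $M(t,r)=tu$ for some $u\in\R^2$, and $u\ne0$ because $(M,q)\ne(0,0)$. Then $t_k\to\bar t$ with $\bar tu=-q$. For large $k$, the point $(\bar t,r_k)$ is in $S(q)$, at distance $\|q^k-q\|/\|u\|$ from $z_k$. This contradicts~\eqref{bad}.

In the second case, $r_k=f(t_k)$ and $|t_k|\to\infty$. The vector $Mz_k+q^k$ is orthogonal to $(1,s_k)$ for some $s_k\in\partial f(t_k)$. We have $|s_k|\sim\frac32|t_k|^{1/2}$ and
$$r_k=|t_k|^{3/2}+|t_k|^{4/3}+O(1),\qquad s_kt_k=\tfrac32|t_k|^{3/2}+\tfrac43|t_k|^{4/3}+O(|t_k|^{1/2}).$$
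The orthogonality relation gives
$$m_{22}s_kr_k+m_{12}r_k+m_{21}s_kt_k+m_{11}t_k=O(|t_k|^{1/2}).$$
Comparing in turn the terms of orders $2$, $3/2$, $4/3$, and $1$ in $|t_k|$, we obtain
$$m_{22}=m_{12}+\tfrac32m_{21}=m_{12}+\tfrac43m_{21}=m_{11}=0.$$
So $M=0$. Now $q_1^k+s_kq_2^k=0$ yields $q_2=0$. The function $(t,r)\mapsto q_1t$ attains a minimum on $C$ only if $q_1=0$. Thus $(M,q)=(0,0)$, a contradiction.}
\end{Example}

\end{document}
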